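# Effective temperature of the weakly non-reciprocal spherical p-spin glass in the athermal limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary dynamical mean-field equations of the pure spherical $p$-spin glass, $p\ge3$, with weak non-reciprocity $\varepsilon=1-\Gamma$, at zero temperature or at temperatures $T\le\varepsilon^3$. We prove that steady states with non-negative integrable correlations exist for all small $\varepsilon$, and we determine the limit of every such state as $\varepsilon\to0$. The correlation function becomes a single exponential. The fluctuation–dissipation plot becomes the broken line predicted for the aging reciprocal model, with effective temperature $1/(p-2)$. The relaxation time is of exact order $\varepsilon^{-3/2}$ and, at $T=0$, the mean square velocity is of exact order $\varepsilon^{5/2}$, in agreement with exponents found numerically. No separation of time scales, monotonicity or fluctuation–dissipation ansatz is assumed.

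---

A violation of the fluctuation–dissipation theorem (FDT) shows that a system is out of equilibrium, but does not say why. A glass violates it because it has not finished relaxing. Neural networks, ecosystems and active mixtures can violate it in a steady state, because non-reciprocal interactions break detailed balance [1–3]. Fully connected spin glasses with asymmetric couplings contain both mechanisms, and so allow them to be compared.

Garcés and Levis [4] recently made this comparison for the spherical Sherrington–Kirkpatrick (sSK) model, where the forces are linear. They solved three values of the asymmetry and treated aging and non-reciprocity as distinct sources of FDT violation. For nonlinear forces an older picture suggests that the two are tied together. The Cugliandolo–Kurchan (CK) solution of the reciprocal $p$-spin model assigns one effective temperature to the aging modes [5]. Cugliandolo, Kurchan, Le Doussal and Peliti observed numerically that the fluctuation–dissipation plot of the non-reciprocal steady state approaches the aging plot as the asymmetry vanishes [6]. Berthier, Barrat and Kurchan developed this into a two-temperature scenario for rheology [7], and related predictions were made for a driven particle [8,9]. More recently, Fournier and Urbani measured the exponents $3/2$ and $5/2$ for the time scale and the squared velocity at zero temperature [10].

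These results rest on numerical integration or on an ansatz for the slow dynamics. Rigorous work has derived the reciprocal mean-field equations on bounded times [11] and identified the threshold energy of low-temperature reciprocal dynamics [12]. It has also treated two non-reciprocally coupled glasses [13] and the fully asymmetric sSK model [14]. We know of no proof that weak non-reciprocity selects an effective temperature in the pure $p$-spin model. The difficulty is that the limit is singular: at zero drive the slow equations fix neither the time scale nor the number of slow sectors.

In this Letter we give such a proof in the athermal regime $0\le T\le(1-\Gamma)^3$. It covers every steady state with non-negative integrable correlations, and it gives the exact order of the relaxation time and of the dissipation.

***Model.—*** Let $p\ge3$, $n=p-1$ and $f(x)=x^n/n$. The spins lie on the sphere $|\boldsymbol\sigma|^2=N$ and obey
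$$\partial_t\sigma_i=-\lambda(t)\sigma_i+F_i(\boldsymbol\sigma)+\xi_i ,$$
where $\xi$ is white noise of variance $2T$. The force is a centred Gaussian field with
$$\overline{F_i(\boldsymbol\sigma)F_j(\boldsymbol\sigma')}=\delta_{ij}f(x)+\Gamma f'(x)\,\frac{\sigma_i'\sigma_j}{N},\qquad x=\frac{\boldsymbol\sigma\cdot\boldsymbol\sigma'}N .$$
It is a gradient at $\Gamma=1$, and we set $\varepsilon=1-\Gamma$. The case $p=2$ would be the model of Ref. [4] with $g=1$.

We take the time-translational invariant mean-field equations [6,7] as our starting point. Let the response $G$ vanish for $t<0$, and write $\check G(t)=G(-t)$ and $K=G*\check G$. The equations are
$$
\begin{aligned}
&G'=-\lambda G+\Gamma\,(mG)*G\quad(t>0),&&G(0^+)=1,\\
&C=2TK+K*D,&&C(0)=1,
\end{aligned}\tag{1}
$$
with $D=f(C)$ and $m=f'(C)$.

A *steady state* is a solution $(C,G,\lambda)$ in which $C$ is continuous, even, positive definite and non-negative, and both $C$ and $G$ are integrable. Integrability excludes the trapped states that special initial conditions can produce [6]. We define
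$$\chi(t)=\int_0^tG,\qquad \tau=\min\{t>0:C(t)=1/e\},\qquad v=-(K*D)''(0).$$
At $T=0$, $v=-C''(0)$ is the mean square velocity per spin, which is also the dissipated power.

***Weak non-reciprocity $\Gamma\to1$.—*** Let $\chi_0(t)=\int_0^t e^{-2u}I_1(2u)\,du/u$, where $I_1$ is the modified Bessel function. This is the integrated response of a marginal semicircular spectrum, and $\chi_0(\infty)=1$.

**Theorem.** *Fix $p\ge3$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0\le T\le\varepsilon^3$.*

*(i) A steady state exists.*

*(ii) As $\varepsilon\to0$, uniformly over $T$ and over all steady states,*
$$\sup_{t\ge0}\big|C(t)-e^{-t/\tau}\big|\to0,\tag{2}$$
$$\sup_{t\ge0}\big|\chi(t)-\chi_0(t)-(p-2)(1-e^{-t/\tau})\big|\to0.\tag{3}$$

*(iii) Every steady state satisfies*
$$\tau\asymp\varepsilon^{-3/2},\qquad v\asymp\varepsilon^{5/2},\qquad 2-\lambda\asymp\varepsilon,\tag{4}$$
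*where $\asymp$ denotes two-sided bounds with positive constants depending only on $p$.*

The proof is in the End Matter (EM).

***Fluctuation–dissipation plot.—*** By Eqs. (2)–(4), the curve $t\mapsto(C(t),\chi(t))$ converges to the broken line through $(1,0)$, $(1,1)$ and $(0,p-1)$. The vertical piece is the fast response. On the other piece,
$$\chi=1+\frac{1-C}{T_{\rm eff}},\qquad T_{\rm eff}=\frac1{p-2}.$$
The CK solution for aging at $\Gamma=1$ has fluctuation–dissipation ratio $X=(p-2)(1-q)/q$, where $q^{p-2}(1-q)^2=T^2$ [5]. It gives $T/X\to1/(p-2)$ as $T\to0$, which is the same line. The slow modes thus obey an FDT at a temperature of order one, although both the bath temperature and the drive tend to zero.

***Relaxation time and dissipation.—*** The pure model of Ref. [10] has $p=3$, $T=0$ and a soft constraint. Its stationary equations reduce to Eq. (1) after spins and time are rescaled by factors with finite non-zero limits. Equation (4) therefore proves the stationary exponent $5/2$ reported there. The exponent $3/2$ was measured there for the approach to stationarity; here it is proved for the stationary correlation time.

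In Ref. [7], a drive of the same degree as the gradient force has amplitude $\sigma_{\rm d}\asymp\sqrt\varepsilon$ and plays the role of a stress. Equation (4) gives $\tau\asymp\sigma_{\rm d}^{-3}$. With the shear rate $\dot\gamma=\sigma_{\rm d}/\tau$ of that work, this is the shear-thinning law $\tau\asymp\dot\gamma^{-3/4}$ in the athermal regime.

***Mechanism.—*** The proof bounds the distance from marginality, $\mu=2\sqrt\Gamma-\lambda$, from both sides.

The response equation gives $\mu\lesssim v^{2/5}$. This is a rigorous counterpart of Thalmann's heuristic link between speed and instability [9]. The correlation equation, read as a linear prediction problem, gives
$$\mu\ge\frac{p-2}{p}\,\varepsilon+\frac{\mathcal E}4-O(\varepsilon^{3/2}),$$
where $\mathcal E\ge0$ is an explicit deficit. The coefficient of $\varepsilon$ vanishes for the sSK model. The underlying inequality is a stationary analogue of the algorithmic threshold of spherical spin glasses [15,16].

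A small deficit forces the spin trajectory to be nearly Markovian. We show this once in the time domain, which gives the exponential law, and once in frequency, which gives the lower bound on $\tau$. The balance between injected and dissipated power then fixes the exponents.

***Conclusions.—*** For pure $p$-spin interactions with $p\ge3$ and $T\le\varepsilon^3$, weak non-reciprocity produces the fluctuation–dissipation plot predicted for aging. In this limit the plot cannot distinguish the two origins of FDT violation considered in Ref. [4].

The result has three limits. It concerns the stationary mean-field equations, and does not prove convergence to them from finite $N$ or from a quench. It does not assert uniqueness at fixed $\varepsilon$. It also leaves open the scenario of Refs. [6,7] at fixed $T>0$, where thermal motion dominates the power balance that we use.

---

## End Matter

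Throughout, $\varepsilon$ is small and $0\le T\le\varepsilon^3$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $p$ unless stated otherwise. Limits are taken along an arbitrary sequence of steady states with $\varepsilon\to0$, which gives the uniformity in the Theorem. We write $\hat h(\omega)=\int e^{i\omega t}h(t)\,dt$ and $\bar d\omega=d\omega/2\pi$. Norms without a subscript are $L^2$ norms.

For the existence proof we allow a cutoff $0\le\nu\le\varepsilon^5$ in Eq. (1):
$$D=e^{-\nu|t|}f(C),\qquad m=e^{-\nu|t|}f'(C).$$
Sections E1–E5 hold uniformly in $\nu$. The Theorem concerns $\nu=0$.

### E1. Identities for steady states.

Write $G=e^{-\lambda t}H$, so that $H'=\Gamma(mH)*H$ and $H(0)=1$. Since $0\le m\le1$, the function $H$ is non-decreasing and $H\le I_1(2t)/t\le e^{2t}$. Integrating the equation for $G$ gives
$$G+U*G=1\quad(t\ge0),\qquad U(t)=\lambda-\Gamma\int_0^tmG.\tag{E1}$$
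The function $U$ decreases to $1/\chi(\infty)>0$. Hence
$$0\le G\le1,\qquad U\chi\le1,\qquad \Gamma\int mG<\lambda .$$
Also $\lambda<4$, since otherwise $\chi(\infty)\le1/2$ and $C(0)\le T+1/8<1$.

For $u,t\ge0$ we have $G(u+t)\ge e^{-4t}G(u)$. Thus $C(t)\ge e^{-4t}$ and $K(t)\ge e^{-4t}K(0)$. Because $(K*D)(0)\le1$, it follows that $K(0)\lesssim1$. The identity $K'=\check G-\lambda K+\Gamma(mG)*K$ then gives $|K'|\lesssim1$.

In Fourier variables,
$$1/\hat G=\lambda-i\omega-\Gamma\widehat{mG},\qquad \hat K=|\hat G|^2>0,\qquad \hat C=\hat K(2T+\hat D).$$
In particular $v=\int\omega^2\hat K\hat D\,\bar d\omega$ is finite. Define
$$I=\int_0^\infty DG,\qquad W=\int\omega\hat D\,\operatorname{Im}\hat G\,\bar d\omega=-\int_0^\infty D'G .$$

**Lemma 1.** *We have*
$$\lambda=T+(1+n\Gamma)I,\qquad v=\varepsilon W+O(\varepsilon^3),\qquad v\lesssim\varepsilon^2.\tag{E2}$$

*Proof.* Integrate $\hat C\operatorname{Re}(1/\hat G)=(2T+\hat D)\operatorname{Re}\hat G$ over $\omega$. This gives $\lambda-\Gamma\int mCG=T+I$, and $mC=nD$.

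Next multiply $\operatorname{Im}\hat G=\hat K(\omega+\Gamma\operatorname{Im}\widehat{mG})$ by $\omega\hat D$ and integrate. By Parseval's identity,
$$W=v-\Gamma\int_0^\infty(C'-2TK')\,mG=v+\Gamma(W-\nu I)+O(T).$$
Finally $|W|\le\sqrt v$ by Cauchy–Schwarz, so $v\lesssim\varepsilon\sqrt v+\varepsilon^3$. ∎

Set
$$\Delta=(v+\varepsilon^3)^{2/5},\qquad\text{so that}\qquad \varepsilon^{6/5}\le\Delta\lesssim\varepsilon^{4/5}.$$
Using $\nu t\le\varepsilon^3+\varepsilon^7t^2$, we obtain
$$1-C(t)\lesssim\varepsilon^3+vt^2,\qquad 1-m(t)\lesssim\varepsilon^3+\Delta^{5/2}t^2.\tag{E3}$$

### E2. Distance from marginality.

**Lemma 2.** *The quantity $\mu=2\sqrt\Gamma-\lambda$ satisfies $\mu\lesssim\Delta$.*

*Proof.* Let $\tilde G(r)=\int e^{-rt}G\,dt$ and $y=\sqrt\Gamma\,\tilde G-1$. The response equation reads
$$\frac{y^2}{\tilde G}=r-\mu+\Gamma\int_0^\infty(1-m)\,G\,e^{-rt}dt .$$
By (E3), $m\ge1/2$ up to a time $c\Delta^{-5/4}$. So for $r\ge\Delta$,
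$$\tilde G(r)\le2\lambda/\Gamma+\Delta^{-1}e^{-c\Delta^{-1/4}}\lesssim1 .$$

Suppose that $\mu\ge4\Delta$. On $[\mu/4,\mu/2]$, Eq. (E3) then gives
$$y^2+\mu\lesssim\Delta^{5/2}y''.$$
We use the test-function method of Ref. [17]. Take a smooth bump $\phi$ adapted to this interval, so that $|(\phi^4)''|\lesssim\mu^{-2}\phi^2$. Integration by parts gives
$$\int\phi^4y^2+\mu^2\lesssim\Delta^{5/2}\mu^{-2}\int\phi^2|y|\lesssim\Delta^{5/2}\mu^{-3/2}\Big(\int\phi^4y^2\Big)^{1/2}.$$
Therefore $\mu^2\lesssim\Delta^5\mu^{-3}$. ∎

### E3. Prediction and the threshold inequality.

We use two facts from linear prediction theory [18]. Consider a stationary curve $y_t$ in a real Hilbert space, with spectral density $S$. Let $\mathcal P$ be the closed span of $\{y_t:t\le0\}$. Let $\Pi_S(s,s')$ be the inner product of the components of $y_s$ and $y_{s'}$ orthogonal to $\mathcal P$.

First, $\Pi_S$ is homogeneous in $S$, and increasing in $S$ for the positive semidefinite order. Indeed, its quadratic form is an infimum of integrals against $S$.

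Second, suppose that $\int|\log S|/(1+\omega^2)\,d\omega<\infty$. Then $S=|\hat M|^2$ for a real $M\in L^2(\mathbb R_+)$ whose right translates span a dense subspace of $L^2(\mathbb R_+)$. For this *outer factor*,
$$\Pi_S(s,s')=(M*\check M)(s-s')-P(s,s'),\qquad P(s,s')=\int_0^\infty M(s+u)M(s'+u)\,du .$$

Given also $L\in L^2(\mathbb R_+)$, define for $s,s'\ge0$
$$z_s=L(s+\cdot)\,\mathbf 1_{\mathbb R_+},\qquad Q(s,s')=\langle z_s,z_{s'}\rangle,\qquad Z=f(Q)-P .$$
We abbreviate $Q_s=Q(s,s)$ and $Z_s=Z(s,s)$.

**Lemma 3.** *There are real functions $L\in H^1(\mathbb R)$ and $M\in L^2(\mathbb R)$, vanishing on $\mathbb R_-$, with $L=G*M$, $\|L\|=1$ and the following properties.*

*(a) Up to errors $O(\varepsilon^3)$, uniform in $t$,*
$$C_L:=L*\check L=C,\qquad M*\check M=D,\qquad\langle L,M\rangle=I,\qquad\langle L',M\rangle=W,\qquad\|L'\|^2=v .$$

*(b) $Z_s\ge-O(\varepsilon^3)$. If $|s-s'|\le\varepsilon^{-2}$, then $|Z(s,s')|\le|Z_s|+|Z_{s'}|+O(\varepsilon^3)$.*

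*(c) If $\nu=0$, then for each $s$ there is a measurable function $k$ with*
$$\int\Big|\prod_{i=1}^n\hat z_s(\omega_i)-k\Big(\sum_i\omega_i\Big)\prod_{i=1}^n\hat L(\omega_i)\Big|^2\prod_i\bar d\omega_i\le nZ_s+O(\varepsilon^3).$$

*Proof.* The function $\log\hat D$ need not satisfy the integrability condition, so we regularize. Let $B_0=(1+\omega^2)^{-3/4}$, and let $M$ be the outer factor of $c_\eta(\hat D+\eta B_0)$. Put $L=G*M$ and choose $c_\eta$ so that $\|L\|=1$. We take $\eta>0$ small, depending on the steady state. Since $\int\hat K\hat D\,\bar d\omega=1-2TK(0)$, we get $c_\eta=1+O(\varepsilon^3)$ and (a).

Let $D_L=e^{-\nu|t|}f(C_L)$. We claim that
$$\big(1-O(\varepsilon^3)\big)\hat D_L\le|\hat M|^2.\tag{E4}$$
We have $|\hat L|^2\le c_\eta(\hat C+\eta\hat KB_0)$. Expanding the $n$-fold convolution gives $\hat D_L\le c_\eta^n(\hat D+\eta B)$, with $B$ independent of $\eta\le1$. The function $B$ is bounded and $O(\omega^{-2})$, because convolution preserves these properties. Hence $B\le B_0$ outside a compact set.

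Moreover, $\hat D$ is continuous and strictly positive. This is clear if $\nu>0$. If $\nu=0$, it is positive near $0$, and positivity on $(-r,r)$ passes to $\hat C$ and then to $\hat D$ on $(-nr,nr)$. So $\eta B\le\varepsilon^3\hat D$ on the compact set when $\eta$ is small. This proves (E4).

Choose unit vectors $o_t$ with $\langle o_t,o_{t'}\rangle=e^{-\nu|t-t'|}$, and set
$$y_t=n^{-1/2}L(t+\cdot)^{\otimes n}\otimes o_t .$$
This curve has covariance $D_L$. For $t\le0$ it lies in the subspace where all $n$ arguments are non-negative. The projection of $y_s$ on that subspace is $y_s^+=n^{-1/2}z_s^{\otimes n}\otimes o_s$. Therefore
$$\Pi_{\hat D_L}(s,s')=D_L(s-s')-e^{-\nu|s-s'|}f(Q(s,s'))+Z^{(1)}(s,s'),$$
where $Z^{(1)}$ is the Gram kernel of the components of the $y_s^+$ orthogonal to $\mathcal P$.

By (E4), the kernel $Z^{(2)}=\Pi_{|\hat M|^2}-(1-O(\varepsilon^3))\Pi_{\hat D_L}$ is positive semidefinite. By (a),
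$$Z=Z^{(1)}+Z^{(2)}+O(\varepsilon^3)\qquad\text{for }|s-s'|\le\varepsilon^{-2}.$$
This proves (b). For $\nu=0$, every element of $\mathcal P$ has Fourier transform of the form $k(\sum\omega_i)\prod\hat L(\omega_i)$. So (c) follows from $Z^{(1)}(s,s)\le Z_s+O(\varepsilon^3)$. ∎

Put $a(s)=Q_s^{(n-1)/2}$ and $b=\max(a,\varepsilon^{3/2})$. The deficit is
$$\mathcal E=\|M-aL\|^2+\int_0^\infty|Z_s|\,d\big(1/b(s)\big).$$

**Lemma 4.** *We have*
$$\mu\ge\frac{n-1}{n+1}\,\varepsilon+\frac{\mathcal E}4-O(\varepsilon^{3/2}).$$

*Proof.* Since $dQ_s=-L^2ds$,
$$\int aL^2=\frac2{n+1},\qquad Z_s=\int_s^\infty(a^2L^2-M^2).$$
Completing the square and integrating by parts,
$$2\langle L,M\rangle+\int\frac{(M-bL)^2}{b}=\int\Big(b+\frac{a^2}b\Big)L^2-Z_0-\int Z_s\,d(1/b).$$
Here $b\le1$ and $b+a^2/b\le2a+\varepsilon^{3/2}$. The function $1/b$ is non-decreasing and at most $\varepsilon^{-3/2}$. Lemma 3(a,b) now gives
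$$I\le\frac2{n+1}-\frac{\mathcal E}4+O(\varepsilon^{3/2}).$$
Insert this in (E2), and use $2\sqrt\Gamma=2-\varepsilon+O(\varepsilon^2)$. ∎

Lemmas 2 and 4 give
$$\varepsilon+\mathcal E\lesssim\mu\lesssim\Delta,\qquad v\gtrsim\varepsilon^{5/2},\qquad\Delta\asymp v^{2/5}.\tag{E5}$$
In particular $\lambda\to2$, $\|L'\|^2\asymp v$ and $W\asymp v/\varepsilon$. Since $Z_s=O(\varepsilon^3)+\int_0^s(M^2-a^2L^2)$, we also have
$$|Z_s|\lesssim\sqrt{\Delta(1-Q_s)}+\Delta.\tag{E6}$$

### E4. Exponential relaxation.

*Alignment of predictions.—* For a lag $0\le u\le\varepsilon^{-2}$, set
$$\gamma(s)=\sqrt{Q_sQ_{s+u}},\qquad d(s,u)=\gamma(s)-Q(s,s+u)\ge0 .$$
The quantity $d$ measures the angle between $z_s$ and $z_{s+u}$. It is non-increasing in $s$, because $-\gamma'(s)\ge L(s)L(s+u)$ by the arithmetic–geometric mean inequality. Define
$$J(s,u)=\int_s^\infty d(w,u)\,\Big|\frac{\partial}{\partial w}\gamma(w)^{n-1}\Big|\,dw .$$
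We claim that
$$J(s,u)\lesssim d(s,u)^2+\sqrt{\Delta\big(1-Q_{s+u}+1-C_L(u)\big)}+\Delta.\tag{E7}$$

Let $Y=\int_s^\infty(aL)(w)\,(aL)(w+u)\,dw$. Since $a(w)a(w+u)=\gamma(w)^{n-1}$, integration by parts gives $Y=f(\gamma)-f'(\gamma)d+J$, evaluated at $s$. By Taylor's formula,
$$J\le\tfrac{n-1}2d^2+Y-f(Q(s,s+u))=\tfrac{n-1}2d^2+Y-P(s,s+u)-Z(s,s+u).$$
Write $\nabla h=h-h(\cdot+u)$. With norms taken on $(s,\infty)$, polarization gives
$$2\big(Y-P(s,s+u)\big)=Z_s+Z_{s+u}+\|\nabla M\|^2-\|\nabla(aL)\|^2\le Z_s+Z_{s+u}+4\sqrt{\mathcal E}\,\|\nabla M\| .$$
By Lemma 3(a), $\|\nabla M\|^2\lesssim1-C_L(u)+\varepsilon^3$. Now (E7) follows from Lemma 3(b), (E5) and (E6).

Fix $c_0\in(0,1)$. Until Eq. (E12), constants may depend on $c_0$. Let $t_1$ be the first time at which $C_L=c_0$, or $\varepsilon^{-2}$ if that is earlier. Put
$$\delta(t)=\Delta^{3/10}+\max_{[0,t]}(1-C_L),\qquad\kappa=\Delta^{1/50}.$$

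**Lemma 5.** *For each $t\le t_1$ there is $s\ge0$ such that $1-Q_s\le\kappa\delta(t)$ and $d(s,u)\le\kappa\delta(t)$ for all $u\le t$.*

*Proof.* Write $\delta=\delta(t)$ and $\alpha=(\Delta\delta)^{1/4}$, so that $\alpha\le\Delta^{1/40}\delta$.

Suppose first that $1-Q_s\le\kappa\delta$ and $u\le t$. We have $\|L-L(\cdot+u)\|^2\le2\delta$, so the triangle inequality on $(-\infty,s)$ gives $1-Q_{s+u}\lesssim\delta$. Cauchy–Schwarz on the same interval then gives
$$Q(s,s+u)=C_L(u)+O(\sqrt\kappa\,\delta).\tag{E8}$$
In particular $Q_{s+u}\ge c_0^2/2$, and (E7) becomes $J\lesssim d^2+\alpha^2$.

Define $s_j$ by $s_0=0$ and $Q_{s_j}=1-jA\alpha$, where $A$ is a large constant. We need only $j\lesssim\log(1/\varepsilon)$, and for these $j$ we have $1-Q_{s_j}\le\kappa\delta$. We prove by induction that
$$d(s_j,u)\le\alpha\qquad\text{for all }u\le\min(2^j,t).$$
For $j=0$ this follows from $d(0,u)\le1-C_L(u)$ and (E3).

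Assume it for $j$. Let $s=s_j$, $u\le\min(2^{j+1},t)$ and $\theta=(Q_{s+u/2}/Q_s)^{1/2}$. Then
$$\|z_{s+u/2}-\theta z_s\|^2=2\theta\,d(s,u/2)\le2\alpha .$$
The left shift is a contraction, so also $\|z_{s+u}-\theta z_{s+u/2}\|^2\le2\alpha$. Hence
$$2\theta^2d(s,u)\le\|z_{s+u}-\theta^2z_s\|^2\le8\alpha .$$
Thus $d(s_j,u)\lesssim\alpha$ and $J(s_j,u)\lesssim\alpha^2$.

Between $s_j$ and $s_{j+1}$, the function $\gamma^{n-1}$ drops by at least a constant times $A\alpha$. By monotonicity of $d$,
$$A\alpha\,d(s_{j+1},u)\lesssim J(s_j,u)\lesssim\alpha^2 .$$
The implied constants do not depend on $A$, so a large $A$ closes the induction. ∎

*The exponential law.—* Take $s$ from Lemma 5, and let $u+u'\le t$. Then
$$z_{s+u}=(Q_{s+u}/Q_s)^{1/2}z_s+O(\sqrt{\kappa\delta})\quad\text{in }L^2.\tag{E9}$$
On $[0,u']$, both $z_{s+u}$ and $z_s$ have squared norm $O(\delta)$. Comparing these squared norms gives
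$$Q_{s+u+u'}=Q_{s+u}Q_{s+u'}/Q_s+O(\sqrt\kappa\,\delta).$$
By (E8), $C_L(u)^2=Q_{s+u}+O(\sqrt\kappa\,\delta)$. So $\psi=-\log C_L$ is additive on $[0,t]$ up to an error $\varsigma\lesssim\sqrt\kappa\,\delta$.

The Hyers argument [19] makes $\psi$ nearly linear. Let $\psi_0(u)=\psi(u)-u\psi(t)/t$, and let $|\psi_0|$ be maximal at $u_0$. At the smaller of $u_0$ and $t-u_0$, its value is at least $\max|\psi_0|-\varsigma$. Doubling that point gives $\max|\psi_0|\le3\varsigma$. Thus
$$\psi(u)=\frac ut\,\psi(t)+O\big(\sqrt\kappa\,\delta(t)\big),\qquad u\le t\le t_1.\tag{E10}$$
The running maximum $\psi^*$ therefore satisfies $\psi^*(t/2)\le(\tfrac12+o(1))\psi^*(t)+o(\Delta^{3/10})$. Iterating,
$$1-C_L(t)\lesssim(t/t_1)^{9/10}+\Delta^{3/10},\qquad t\le t_1.\tag{E11}$$

*Upper bound on the relaxation time.—* We next show that $C_L$ does reach $c_0$. Split $L=\sum_{j\ge0}L_j$, where $L_0$ has frequencies $|\omega|\le1/t_1$ and $L_j$ has $\Omega_{j-1}<|\omega|\le\Omega_j$, with $\Omega_j=2^j/t_1$.

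The spectral mass of $L$ above $\Omega$ is at most a constant times $\max_{[0,1/\Omega]}(1-C_L)$, and also at most $\|L'\|^2/\Omega^2$. By (E11),
$$\|L_j\|^2\lesssim2^{-9j/10}+\min(\Delta^{3/10},v/\Omega_j^2).$$
Bernstein's inequality gives $\|L_j\|_7\lesssim\Omega_j^{5/14}\|L_j\|$. Summing over $j$,
$$\|L\|_7^{14/5}\lesssim t_1^{-1}+\sqrt v\,\Delta^{27/100}.$$
Integration by parts and Hölder's inequality give
$$\langle aL,L'\rangle=\frac{n-1}4\int Q_s^{(n-3)/2}L^4\lesssim\Big(\int Q_s^{-5/6}L^2\Big)^{3/5}\|L\|_7^{14/5}.$$
The integral in brackets equals $6$. Since $\|M-aL\|\lesssim\sqrt\Delta$, we obtain
$$v/\varepsilon\asymp W\lesssim t_1^{-1}+\sqrt v\,\Delta^{27/100}.$$
But (E5) gives $v/\varepsilon\gtrsim\sqrt v\,\Delta^{1/4}$, so the last term is negligible. Therefore
$$t_1\lesssim\varepsilon/v\lesssim\varepsilon^{-3/2}.\tag{E12}$$
In particular $t_1<\varepsilon^{-2}$ and $C_L(t_1)=c_0$.

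For $c_0<1/e$, Eq. (E10) shows that $t_1/\tau\to\log(1/c_0)$. Taking $c_0=e^{-2}$ gives
$$\tau\lesssim\varepsilon/v\lesssim\varepsilon^{-3/2}.\tag{E13}$$
Also $\tau\to\infty$, by (E3).

*The limiting profile.—* Apply Lemma 5 with $t=t_1$, and let $c_0\to0$ slowly along the sequence. By (E9) and (E10), there are points $s_*$ with $Q_{s_*}\to1$ and
$$\|z_{s_*+\tau x}-e^{-x}z_{s_*}\|\to0\qquad\text{for each }x\ge0 .$$
Set $\ell(x)=\sqrt\tau\,L(s_*+\tau x)$ and $\ell^\sharp(x)=\int_0^\infty e^{-x'}\ell(x+x')\,dx'$. In $L^2(\mathbb R_+)$,
$$\ell^\sharp=\ell/2+o(1),\qquad(\ell^\sharp)'=\ell^\sharp-\ell=-\ell^\sharp+o(1).$$
So $\ell$ is asymptotically a multiple of $e^{-x}$. Changing the signs of $L$ and $M$ if necessary, and using $\|M-aL\|\to0$, we conclude that in $L^2(\mathbb R)$
$$\ell\to\sqrt2\,e^{-x}\mathbf 1_{x>0},\qquad M_\tau(x):=\sqrt\tau\,M(s_*+\tau x)\to\sqrt2\,e^{-nx}\mathbf 1_{x>0}.\tag{E14}$$
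Convergence in $L^2$ implies uniform convergence of autocorrelations. This proves Eq. (2).

### E5. Integrated response.

Let $\rho(dx)=\tau G(\tau x)\,dx$, so that $\ell=\rho*M_\tau$. By Eq. (2), $D(\tau x)$ is bounded below on compact sets. Since $I\le4$, the measures $\rho$ are locally bounded.

For a continuous compactly supported $\phi$, positivity of $K$ gives
$$\|\check\rho*\phi\|^2\le A_\phi\int KD\le A_\phi ,$$
with a constant $A_\phi$ depending on $\phi$. Hence (E14) passes to the limit in $\ell=\rho*M_\tau$. Every vague limit $\rho_\infty$ satisfies $\rho_\infty*e^{-nx}=e^{-x}$ on $\mathbb R_+$, and so
$$\rho_\infty=\delta_0+(n-1)e^{-x}dx .$$
For $x>0$ it follows that
$$\chi(\tau x)\to1+(n-1)(1-e^{-x}),\qquad U(\tau x)\to\frac{1+(n-1)e^{-nx}}n .$$

It remains to exclude response at times much longer than $\tau$. Fix a large $x$. For $t\ge\tau x$, Eq. (2) gives $m(t)\le2e^{-x}$. The bound $U\chi\le1$ then yields
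$$\big(\tfrac1n-o(1)-2e^{-x}\chi(t)\big)\chi(t)\le1 .$$
The continuous function $\chi$ starts below $n+o(1)$ at $t=\tau x$. It cannot cross the interval between the two roots of this quadratic. Thus $\chi(\infty)\le n+O(e^{-x})+o(1)$ for each large $x$, and $\chi(\infty)\to n$.

On bounded time intervals $m\to1$ and $\lambda\to2$, so $G\to e^{-2t}I_1(2t)/t$ there. Since $\chi$ is monotone, these limits prove Eq. (3).

### E6. Lower bound on the relaxation time.

Here $\nu=0$. We prove that
$$v\gtrsim\tau^{-2}\Delta^{-1/2}.\tag{E15}$$
Let $\Omega=1/(\tau\delta_*)$, where $\delta_*=A\sqrt\Delta$. Then $\Omega\tau\to\infty$. We first fix a small absolute constant $\zeta$, and then a large constant $A$. Let $\mathcal I=[s_*+\tau,s_*+2\tau]$.

*Choice of the prediction horizon.—* On $\mathcal I$ we have $d(1/b)\ge L^2ds/2$. By (E14), $L^2\gtrsim1/\tau$ there outside a set of measure $o(\tau)$. Since $\mathcal E\lesssim\Delta$, it follows that
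$$|Z_s|\lesssim\Delta\tag{E16}$$
for at least three quarters of the points $s\in\mathcal I$.

Next split $\mathcal I$ into blocks of length $1/(3\Omega)$. By (E14), on all but a fraction $o(1)$ of them, $\sqrt\tau L$ is within $o(1/\Omega)$ in $L^1$ of a function larger than $1/10$. Let
$$\Phi(s)=e^{i\omega s}\hat z_s(\omega)=\int_s^\infty L(u)e^{i\omega u}du .$$
For $s<s'$ in such a block and $|\omega|\le3\Omega$,
$$|\Phi(s)-\Phi(s')|\ge\int_s^{s'}L(u)\cos\big(\omega(u-s)\big)\,du\ge\tau^{-1/2}\Big(\frac{s'-s}{20}-o(1/\Omega)\Big).$$
Consequently the inequality
$$|\hat z_s(\omega)|^2\ge\frac{c_1}{\tau\Omega^2}\tag{E17}$$
fails on at most a fraction $O(\sqrt{c_1})+o(1)$ of the block.

Choose $c_1$ small, depending only on $\zeta$. By Fubini's theorem we can fix $s\in\mathcal I$ for which (E16) holds, and for which (E17) holds on $[-3\Omega,3\Omega]$ outside a set of measure $\zeta\Omega$.

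*An approximate functional equation.—* Put
$$h=|\hat L|/|\hat z_s|,\qquad\varpi=|\hat z_s|^2\,\bar d\omega/Q_s .$$
The function $h$ is even, and it is finite and positive almost everywhere. The measure $\varpi$ is a probability. Call a tuple $(\omega_1,\dots,\omega_n)$ *good* if
$$\Big|k\Big(\sum_i\omega_i\Big)\Big|\prod_ih(\omega_i)\in[\tfrac12,2],$$
with $k$ from Lemma 3(c). By that lemma and (E16), a tuple drawn from $\varpi^{\otimes n}$ fails to be good with probability $O(\Delta)$.

Where (E17) holds, $\varpi$ has density at least $c_1\delta_*/(2\pi\Omega)$. Suppose that one or two coordinates are drawn instead from densities at most $1/\Omega$ on $[-3\Omega,3\Omega]$, conditionally on the others. The probability of failure is then
$$O\big(\zeta+\Delta/(c_1\delta_*)^2\big),$$
which is $O(\zeta)$ once $A$ is large.

Draw independently $\omega,\omega'$ uniformly from $[-\Omega,\Omega]$, and $\omega_0,\omega_3,\dots,\omega_n$ from $\varpi$. By (E14), with probability $1-o(1)$ we have $|\omega_0|\le\Omega/10$ and $h(\omega_0)\ge1/2$. With probability $1-O(\zeta)$, the four tuples
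$$(\omega,\pm\omega',\omega_3,\dots,\omega_n),\qquad(\omega\pm\omega'-\omega_0,\ \omega_0,\ \omega_3,\dots,\omega_n)$$
are all good. Tuples with the same sign have the same sum, so $k$ can be eliminated.

We may therefore fix $\omega_0$, with $|\omega_0|\le\Omega/10$ and $h(\omega_0)\ge1/2$, such that $\varphi=\log(h/h(\omega_0))$ satisfies
$$\big|\varphi(\omega)+\varphi(\omega')-\varphi(\omega\pm\omega'-\omega_0)\big|\le\log4\tag{E18}$$
for both signs, outside a fraction $O(\zeta)$ of the pairs $(\omega,\omega')$. This is an almost-everywhere Cauchy equation of the type studied in Ref. [20]. Having both signs makes it easy to solve.

The pair $(\omega+\omega',\omega-\omega')$ is uniform on a square that contains $[-\Omega,\Omega]^2$ and has twice its area. Subtract the two relations (E18) and apply Fubini's theorem. We find a number $\varphi_*$ such that $\varphi=\varphi_*+O(1)$ on $[-\Omega-\omega_0,\Omega-\omega_0]$, outside a set of measure $O(\zeta\Omega)$.

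Since $\zeta$ is small, some pair in $[-\Omega/3,\Omega/3]^2$ satisfies (E18) with all its arguments outside that set. Hence $2\varphi_*=\varphi_*+O(1)$, that is, $\varphi_*=O(1)$.

Thus $h\gtrsim1$ and (E17) both hold on at least half of $[\Omega/2,9\Omega/10]$. It follows that
$$v\asymp\int\omega^2h^2|\hat z_s|^2\,\bar d\omega\gtrsim\Omega/\tau ,$$
which is (E15).

*The exponents.—* Since $\Delta\asymp v^{2/5}$, Eq. (E15) reads $v\gtrsim\tau^{-5/3}$. By (E13), $v\lesssim\varepsilon/\tau$. Therefore $\tau\gtrsim\varepsilon^{-3/2}$ and $v\lesssim\varepsilon^{5/2}$. The opposite bounds are (E13) and (E5). Finally, (E5) now gives $\mu\asymp\varepsilon$, so $2-\lambda=\mu+2(1-\sqrt\Gamma)\asymp\varepsilon$. This proves Eq. (4).

### E7. Existence.

*With a cutoff.—* Fix $\nu\in(0,\varepsilon^5]$. Let $\mathcal K$ be the set of even, non-negative, positive definite functions with $C(0)=1$ and Lipschitz constant at most $9+2/\nu$. It is convex, and compact for locally uniform convergence.

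Given $C\in\mathcal K$, form $D$, $m$ and $H$. Let $G_\lambda=e^{-\lambda t}H$ and $\Psi(\lambda)=\Gamma\int mG_\lambda$. If $\Psi(\lambda)<\lambda$, then (E1) gives
$$G_\lambda\le1,\qquad\int G_\lambda=\frac1{\lambda-\Psi(\lambda)}.$$
This condition holds at $\lambda=4$. Let $\lambda_c$ be the infimum of the values at which it holds. Then $G_{\lambda_c}\le1$. Since $m\le e^{-\nu t}$, the function $\Psi$ is smooth near $\lambda_c$, and so $\Psi(\lambda_c)=\lambda_c$.

It follows that $r\int e^{-rt}G_{\lambda_c}dt$ has a positive limit as $r\to0$. The masses of $G_{\lambda_c}$ on consecutive intervals of a fixed length therefore do not tend to zero. As $D>0$ near the origin, $(K*D)(0)=\infty$ at $\lambda_c$.

The number $2TK(0)+(K*D)(0)$ is continuous and strictly decreasing in $\lambda\in(\lambda_c,4]$, and is below $1$ at $\lambda=4$. It thus equals $1$ at a unique $\lambda$. For that value set $\mathcal TC=2TK+K*D$. This function is even, non-negative and positive definite. Its derivative is
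$$2T\check G+\check G*D-\lambda\,\mathcal TC+\Gamma(mG)*\mathcal TC,$$
which is bounded by $9+2/\nu$. Hence $\mathcal TC\in\mathcal K$.

To check continuity, let $C_j\to C$ and $\lambda_j\to\lambda'>\lambda_c(C)$. Then $G_j\to G$ and $U_j\to U$ locally uniformly. As long as $U_j$ is positive we have $G_j\le1$. So $U_j$ can decrease by at most $e^{-\nu t_0}/\nu$ after time $t_0$.

Taking $t_0$ large shows that $U_j$ stays positive and that $U_j(\infty)\to U(\infty)$. Hence $\int G_j\to\int G$, and $G_j\to G$ in $L^1$ by Scheffé's lemma. With the strict monotonicity in $\lambda$, this proves that $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which is a steady state with cutoff $\nu$.

*Removing the cutoff.—* Fix a small $\varepsilon$. Sections E4 and E5 give, uniformly in $\nu$, the bound $\chi(\infty)\le n+1$ and a time $t_2\lesssim\varepsilon^{-3/2}$ such that
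$$m(t)\le\frac1{2(n+1)^2}\qquad\text{for }t\ge t_2 .$$
For $\nu>0$ the first moments of $G$ and $C$ are finite. Differentiating the Laplace transform of $G$ at zero gives
$$\int tG=\chi(\infty)^2\Big(1+\Gamma\int t\,mG\Big)\le(n+1)^2(1+4t_2)+\frac12\int tG .$$
So $\int tG$, and hence $\int|t|K$, is bounded independently of $\nu$.

Next use $C=2TK+K*D$, together with $\int K\le(n+1)^2$ and $D\le mC$. The same absorption bounds first $\int C$ and then $\int|t|C$. Section E1 shows that $C$ and $G$ are uniformly Lipschitz on $\mathbb R_+$, and that $0<\lambda<4$.

Along a subsequence $\nu\to0$, the multiplier $\lambda$ therefore converges, and $C$ and $G$ converge uniformly and in $L^1$. The limit solves Eq. (1) and is a steady state. This proves (i) and completes the proof of the Theorem. ∎
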